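# Diversification in estimated conditional expectiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** Expectiles are subadditive, so a firm should be unable to lower its capital by booking one position in several accounts. We show that the usual two-step estimator of conditional expectiles loses this property, even with infinite data. With $k$ accounts of zero conditional mean, a nominal gain–loss ratio of $1+b$ protects the total only at the ratio $1+b/k$. The bound is sharp for GARCH models fitted by Gaussian quasi-maximum likelihood: as the volatility floor vanishes, a simple rotation of the position attains it and makes average capital fall at the exact rate $1/k$. There is no day-by-day cure, because no subadditive estimator can learn the GARCH parameters. However, weighting the residuals by fitted volatility restores the nominal gain–loss ratio and removes all savings in average capital, for any number of accounts and under any misspecification. Exact conditional expectiles guarantee nothing more. We derive the asymptotic distribution of the weighted estimator and show that its second step is, to first order, the only one with this guarantee in sample.

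## 1 Introduction

Subadditivity allows a supervisor to measure risk desk by desk and add up the results, knowing that the sum suffices for the whole firm (Artzner et al., 1999). Expectiles have this property (Bellini et al., 2014), and they are the only law-invariant coherent risk measures that are also elicitable (Ziegel, 2016). Fernandes, Henriques and Mendes (2026), henceforth FHM, recommend them on these grounds. They develop inference for a two-step estimator, which fits a volatility model to a series and multiplies the volatility forecast by the expectile of the standardized residuals.

Capital is set by this estimator, and the estimator treats each series separately. How much of the protection against splitting does it retain?

We first give a sharp answer. Splitting a position into $k$ accounts can divide the excess gain–loss ratio by $k$, and by no more if the accounts have zero conditional mean. Ten accounts turn a 99% expectile into a 91.5% expectile. It is enough to pass the position from one account to the next at long intervals. Fitted volatility follows the position, while the idle days dilute the residual expectile. We prove this with the first step actually estimated by quasi-maximum likelihood (QML).

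We then ask what can be repaired. A subadditive estimator cannot be consistent at two GARCH models that respond differently to a large shock. Nonetheless, weighting the second step by fitted volatility makes total capital meet the nominal gain–loss ratio for every split. This is exactly the protection that the true conditional expectiles of the accounts provide.

The closest work is in two literatures. Cont, Deguest and Scandolo (2010) distinguish a risk measure from the procedure that estimates it. Aichele, Cialenco, Jelito and Pitera (2025), working mostly with iid samples, characterize coherent estimators and show that many popular ones are not coherent. Failures on particular samples are thus to be expected. To our knowledge, the size of the failure in the limit for volatility-filtered estimators, its inevitability and its repair have not been studied. Wang (2016) measures regulatory arbitrage by the capital that splitting saves, which is nil for coherent measures. Embrechts, Liu and Wang (2018) show that $k$ accounts multiply the tail probability of value at risk by $k$. We find that filtering produces a similar erosion for a coherent measure.

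We also use several earlier ideas. The two-step method is filtered historical simulation (Barone-Adesi, Giannopoulos and Vosper, 1999), and its limit outside the model is the analog of the hybrid value at risk of Francq and Zakoïan (2020). Mikosch and Stărică (2004) study how fitted GARCH models absorb shifts in variance. That conditional acceptability implies unconditional acceptability for shortfall measures, which include expectiles, is central to Weber (2006). Our second step imposes in sample the average calibration that Nolde and Ziegel (2017) test.

Section 2 sets up the problem. Section 3 measures the failure and Section 4 repairs it. Section 5 gives magnitudes and Section 6 concludes. Assumptions and proofs are in Appendix A.

## 2 Expectiles

We work with losses and a level $\tau\in(1/2,1)$. Put $b=(2\tau-1)/(1-\tau)$ and $\phi_b(u)=u+bu^+$. The expectile $e_b(X)$ of an integrable loss $X$ (Newey and Powell, 1987) is the root $z$ of $E\phi_b(X-z)=0$, that is, of
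$$E(z-X)^+=(1+b)\,E(X-z)^+ .$$
It is the capital at which the expected surplus is $1+b$ times the expected deficit.

### 2.1 Conditional expectiles

The position has losses $y_t=\sigma_t\eta_t$, with iid innovations $\eta_t$ and predictable volatility $\sigma_t$. Its conditional expectile is $c_t=\sigma_t\xi_0$, where $\xi_0=e_b(\eta_t)$.

For any series $x_t$, the GARCH(1,1) filter is
$$s_t^2(\theta)=v+\alpha\sum_{j\ge1}\beta^{j-1}x_{t-j}^2,\qquad\theta=(v,\alpha,\beta)\in\Theta, \tag{1}$$
where $v=\omega/(1-\beta)$ is bounded below by a floor $\underline v>0$. Let $\tilde s_t(\theta)$ be the version with zero pre-sample values. The first step finds a minimizer $\hat\theta_n$ of $\sum_{t\le n}\{\log\tilde s_t^2+x_t^2/\tilde s_t^2\}$. The second step solves
$$\sum_{t=1}^n\phi_b\big(x_t/\tilde s_t(\hat\theta_n)-\hat\xi_n\big)=0, \tag{2}$$
and the forecast is $\tilde s_{n+1}(\hat\theta_n)\hat\xi_n$.

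### 2.2 Split positions

A *split* consists of accounts $x_t^1,\dots,x_t^k$ that add up to $y_t$. They are adapted to the filtration $\mathcal F_t$, square integrable, and jointly stationary and ergodic with $\eta_t$. The split is *fair* if $E(x_t^i\mid\mathcal F_{t-1})=0$ for all $i$, which excludes predictable cash transfers.

A *filter* is any integrable predictable process that is bounded away from zero and jointly stationary with the split. Given filters $s_t^i$, total two-step capital is
$$C_t=\sum_{i=1}^k s_t^i\,e_b(x_t^i/s_t^i), \tag{3}$$
where $e_b$ refers to the stationary law. A *QML filter* is (1) evaluated at a minimizer of $E(\log s_t^2+x_t^2/s_t^2)$. By Lemma 2 in the appendix, (3) with QML filters is the large-sample limit of the summed forecasts.

The split we use most is the *rotation*. Each account in turn holds the whole position for $L$ days and nothing otherwise. The cycle has an independent, uniformly distributed starting point, which makes it stationary. Rotation is fair and involves no short positions.

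## 3 Splitting under the two-step estimator

The correct capital satisfies $e_b(y_t/c_t)=1$. The first result shows what remains of this identity.

**Theorem 1 (Guaranteed level).** *Let Assumption A1 hold. For every fair split into $k$ accounts and all filters,*
$$e_{b/k}(y_t/C_t)\le1\qquad\text{and}\qquad EC_t\ge\frac{b}{k+b}\,E\eta_t^+\,\big(E\sqrt{\sigma_t}\big)^2 .$$

The value $b/k$ corresponds to the level $\tau_k=(k+b)/(2k+b)$, which tends to $1/2$. To see why the bound can bind, rotate the position and let each filter equal $\sigma_t$ on active days and a small $\delta$ on idle days. The residual is $\eta_t$ with probability $1/k$ and zero otherwise. Lemma 1 then gives
$$C_t=\{\sigma_t+(k-1)\delta\}\,e_{b/k}(\eta_t). \tag{4}$$
As $\delta\to0$, this is the conditional expectile at level $\tau_k$. A firm cannot pick its filters, but QML picks ones that do as much damage.

**Theorem 2 (Sharpness under QML).** *Let Assumptions A1 to A3 hold. Rotate the position over $k\ge2$ accounts and use any QML filters. Then*
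$$\liminf_{L\to\infty}e_{b/k}(y_t/C_t)\ge1-K'\sqrt{\underline v}\qquad\text{and}\qquad\limsup_{L\to\infty}EC_t\le Kb\Big(\frac1k+\sqrt{\underline v}\Big).$$
*The constant $K'$ does not depend on $\underline v$, and $K$ does not depend on $(\underline v,k,b)$.*

Hence neither the level $\tau_k$ nor the order $1/k$ in Theorem 1 can be improved uniformly in the floor. With a floor that is small relative to the position, average capital can be made an arbitrarily small fraction of $Ec_t$. Subadditivity fails already with two accounts: if $C_t\ge c_t$ almost surely, then $e_{b/2}(y_t/C_t)\le e_{b/2}(\eta_t)/\xi_0<1$.

The accounts may equally be funds whose shares the firm holds in fixed amounts. Rebuilding past losses from current holdings then changes nothing. The failure comes from giving each series its own filter.

One might look for a different estimator that is subadditive. For a known GARCH model, the forecast $\xi_0\tilde s_{n+1}(\theta_0)$ is subadditive in the data by Minkowski's inequality. The obstacle is learning the model.

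**Theorem 3 (Subadditive estimators cannot learn).** *Let $R_n:\mathbb R^n\to\mathbb R$ be measurable and subadditive. Consider two models that satisfy Assumptions A1 and A2 and have symmetric, continuous and positive innovation densities. If $R_n(y_1,\dots,y_n)-c_{n+1}\xrightarrow{p}0$ under both, then they share the values of $\xi_0^2\alpha_0$ and $\xi_0^2\alpha_0\beta_0$.*

No other coherence axiom is involved. A subadditive estimator that is consistent for Gaussian white noise is inconsistent for every such model with $\alpha_0>0$. Even when the volatility parameters are known and $\alpha_0>0$, it cannot learn the innovation expectile.

## 4 Volatility-weighted estimation

In (2), a day with nothing at stake counts as much as any other. We replace it by
$$\sum_{t=1}^n\phi_b\big(x_t-\check\xi_n\,\tilde s_t(\hat\theta_n)\big)=0. \tag{5}$$
By homogeneity, $\check\xi_n$ is the expectile of the same residuals with weights $\tilde s_t(\hat\theta_n)$. In the limit, total capital is $C_t^w=\sum_i\xi_w^is_t^i$, where $E\phi_b(x_t^i-\xi_w^is_t^i)=0$.

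**Theorem 4 (Protection against splitting).**

*(a) For any data $y_t=\sum_ix_t^i$ and any positive fitted volatilities, the fitted total $\check C_t=\sum_i\check\xi_n^i\tilde s_t^i$ satisfies*
$$\sum_{t=1}^n(\check C_t-y_t)^+\ge(1+b)\sum_{t=1}^n(y_t-\check C_t)^+. \tag{6}$$

*(b) Let Assumption A1 hold. For every split, fair or not, and all filters,*
$$E\phi_b(y_t-C_t^w)\le0\qquad\text{and}\qquad EC_t^w\ge Ec_t. \tag{7}$$
*If the innovation density is positive, then $EC_t^w=Ec_t$ only if $C_t^w=c_t$ almost surely.*

Average capital, which falls like $1/k$ under (2), cannot fall at all under (5). With a positive density, any split that distorts the daily capital raises its average.

These guarantees concern averages over time. To judge whether one could expect more, suppose that there is no estimation at all. Give each account its exact conditional expectile given its own history, and let $C_t^*$ be the total.

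**Theorem 5 (What exact expectiles guarantee).** *Let Assumption A1 hold, and let $C_t^\circ\ge0$ be a fixed integrable function of $(\eta_{t-1},\eta_{t-2},\dots)$. Then*
$$\inf E(C_t^*-C_t^\circ)^+=0\quad\Longleftrightarrow\quad E\phi_b(y_t-C_t^\circ)\le0,$$
*where the infimum runs over fair splits into any finite number of accounts.*

Up to an arbitrarily small error, a firm can thus operate on any capital schedule that meets the first inequality in (7), and on no other. Such schedules include the constant $e_b(y_t)$, and even schedules that vanish on the most volatile days. The weighted estimator secures this same inequality without a correct model for any account.

It remains to study (5) when the model is correct. Let $\check c_{n+1}=\tilde s_{n+1}(\hat\theta_n)\check\xi_n$ be the forecast for the unsplit position. Define
$$\psi_t=\phi_b(\eta_t-\xi_0),\qquad\Psi=1+b\Pr(\eta_t>\xi_0),\qquad\mu_t=\sigma_t/E\sigma_t,$$
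$$D_t=\partial_\theta\log s_t(\theta_0),\qquad I_0=E(D_tD_t'),\qquad J_\mu=E(\mu_tD_t),\qquad\ell_t=\tfrac12(\eta_t^2-1)I_0^{-1}D_t .$$
Let $Z_t=(\mu_t\psi_t/\Psi,\ \ell_t')'$, $\Sigma=E(Z_tZ_t')$ and $a_{n+1}=\sigma_{n+1}\big(1,\ \xi_0(D_{n+1}-J_\mu)'\big)'$.

**Theorem 6 (Asymptotic normality and uniqueness).** *Let Assumptions A1 to A4 hold.*

*(a) We have $\sqrt n(\check c_{n+1}-c_{n+1})=a_{n+1}'\,n^{-1/2}\sum_{t\le n}Z_t+o_p(1)$, and*
$$\frac{\sqrt n(\check c_{n+1}-c_{n+1})}{(a_{n+1}'\Sigma a_{n+1})^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$

*(b) Let $(\theta_n^*,\xi_n^*)$ be any estimator of $(\theta_0,\xi_0)$ whose $\sqrt n$-scaled error converges in law to a limit with mean zero. Suppose that its fitted capital $\xi_n^*\tilde s_t(\theta_n^*)$ satisfies (6) with probability tending to one. Then $\xi_n^*$ differs by $o_p(n^{-1/2})$ from the solution of (5) computed at $\theta_n^*$.*

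Setting $\mu_t\equiv1$ in part (a) gives the expansion of FHM. Weighting changes the centering of $D_{n+1}$ and multiplies the variance of the second-step term by $E\mu_t^2$. By part (b), every asymptotically centered estimator of this form that satisfies (6) must use the weighted second step.

## 5 Numerical illustration

Table 1 evaluates (4) as $\delta\to0$ for Gaussian innovations. The entries come from solving $z=(b/k)E(\eta_t-z)^+$. They describe the idealized filter and are not simulations of QML. For the same filter, the weighted estimator retains the full capital for every $k$.

**Table 1: Effective level and fraction of capital retained under rotation**

| accounts $k$ | 1 | 2 | 5 | 10 | 20 | 50 |
|---|---|---|---|---|---|---|
| $\tau_k$ for $\tau=0.95$ | 0.950 | 0.909 | 0.821 | 0.737 | 0.655 | 0.576 |
| $C_t/c_t$ for $\tau=0.95$ | 1.00 | 0.79 | 0.53 | 0.36 | 0.22 | 0.11 |
| $\tau_k$ for $\tau=0.99$ | 0.990 | 0.980 | 0.954 | 0.915 | 0.855 | 0.747 |
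| $C_t/c_t$ for $\tau=0.99$ | 1.00 | 0.86 | 0.68 | 0.54 | 0.41 | 0.25 |

The factor $E\mu_t^2$ is modest by comparison. For a Gaussian GARCH model with persistence $p_0=\alpha_0+\beta_0$ and finite fourth moment, Hölder's inequality gives
$$E\mu_t^2\le\frac{E\sigma_t^4}{(E\sigma_t^2)^2}=\frac{1-p_0^2}{1-p_0^2-2\alpha_0^2}.$$
The Gaussian GARCH designs of FHM have $\alpha_0=0.05$ and $p_0\in\{0.90,0.98\}$. The factor is then at most 1.03 and 1.15, respectively.

## 6 Conclusion

Filtering each series separately exposes expectiles to the kind of arbitrage that coherence is meant to exclude. A subadditive estimator cannot learn the volatility dynamics. Weighting residuals by volatility nevertheless recovers the protection that exact conditional expectiles provide against arbitrary splits.

We leave two questions open. Theorem 2 gives the exact order of average capital under QML, but not the best constant. Theorem 5 lets the number of accounts grow, and we do not know which schedules are attainable for a fixed $k$.

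## A Technical Appendix

### A.1 Conditions and notation

**Assumption A1 (Position).** The $\eta_t$ are iid with mean zero, unit variance and a bounded density. Each $\eta_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. The volatility $\sigma_t$ is a fixed measurable function of $(\eta_{t-1},\eta_{t-2},\dots)$, with $\sigma_t\ge\underline\sigma>0$ and $E\sigma_t^2<\infty$.

A split may use auxiliary random variables that are independent of the innovations. We then include them in the filtration.

**Assumption A2 (GARCH dynamics).** $\sigma_t^2=\omega_0+\alpha_0y_{t-1}^2+\beta_0\sigma_{t-1}^2$, with $\omega_0>0$, $\alpha_0,\beta_0\ge0$ and $\alpha_0+\beta_0<1$.

**Assumption A3 (Parameter space).** $\Theta=[\underline v,\bar v]\times\mathcal K$. The set $\mathcal K\subset[0,\bar\alpha]\times[0,\bar\beta]$ is compact, $\bar\beta<1$, and $\mathcal K$ contains a point $(\alpha_*,\beta_*)$ with positive coordinates.

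**Assumption A4 (Inference).** $\theta_0=(\omega_0/(1-\beta_0),\alpha_0,\beta_0)$ is interior to $\Theta$, and $E\eta_t^4<\infty$.

### A.2 Auxiliary results

**Lemma 1 (Elementary properties).** *Let $X$ and $X'$ be integrable.*

*(i) The function $\phi_b$ is subadditive and positively homogeneous. We have $e_b(X)\le z$ if and only if $E\phi_b(X-z)\le0$, and $|e_b(X)-e_b(X')|\le(1+b)E|X-X'|$.*

*(ii) If $EX=0$, then $e_b(X)$ solves $z=bE(X-z)^+$ and lies between $bEX^+/(1+b)$ and $bEX^+$. If in addition $B$ is an independent Bernoulli$(1/k)$ variable, then $e_b(BX)=e_{b/k}(X)$.*

*(iii) If $r\ge0$ is integrable and independent of $X$, then $e_b(rX)\ge e_b(X)\,Er$.*

*Proof.* Since $\phi_b(u)=\max\{u,(1+b)u\}$, it is sublinear with slopes in $[1,1+b]$. This gives (i). In (ii), the displayed equation is the definition, and it forces $z\ge0$. For $z\ge0$ we have $EX^+-z\le E(X-z)^+\le EX^+$ and $E(BX-z)^+=E(X-z)^+/k$. For (iii), Jensen's inequality given $X$ yields $E\phi_b(rX-z)\ge E\phi_b(X\,Er-z)$. ∎

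**Lemma 2 (Large-sample limits).** *Let Assumption A3 hold, and let $x_t$ be stationary, ergodic and square integrable. There are minimizers $\theta_n^\circ$ of the population QML criterion such that $\hat\theta_n-\theta_n^\circ\to0$ almost surely. The forecasts based on (2) and (5) differ by $o_p(1)$ from their population versions evaluated at $\theta_n^\circ$.*

*Proof.* Consider the summands of the QML criterion, of (2) and of (5), with $s_t$ in place of $\tilde s_t$. They are continuous in $(\theta,\xi)$. For $\xi$ in a compact set, they are bounded by a multiple of the integrable variable $1+x_t^2+\sum_j\bar\beta^{j-1}x_{t-j}^2$. By the ergodic theorem for continuous random functions, their averages converge uniformly almost surely.

Initial values do not matter, because $\sup_\theta|s_t^2-\tilde s_t^2|=O(\bar\beta^t)$ and $\sum_t\bar\beta^t(1+x_t^2)<\infty$ almost surely. So $\hat\theta_n$ approaches the set of population minimizers.

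Both averaged estimating functions have slope at most $-\min(1,\sqrt{\underline v})$ in $\xi$. Their roots therefore converge, uniformly in $\theta$, to the population roots, which are continuous in $\theta$. Finally, $s_{n+1}(\cdot)$ is a continuous random function on $\Theta$ whose law does not depend on $n$. Hence $s_{n+1}(\hat\theta_n)-s_{n+1}(\theta_n^\circ)=o_p(1)$. ∎

### A.3 The guaranteed level

*Proof of Theorem 1.* Accounts that vanish almost surely need no capital, so discard them. For the others, $x_t^i/s_t^i$ has mean zero by fairness. By Lemma 1(ii), $c_t^i=s_t^ie_b(x_t^i/s_t^i)$ is bounded away from zero. The variable $u^i=x_t^i/c_t^i$ has mean zero and expectile one, so $bE(u^i-1)^+=1$.

Now $y_t/C_t=\sum_i(c_t^i/C_t)u^i$ is a convex combination of the $u^i$. Therefore $(y_t/C_t-1)^+\le\sum_i(u^i-1)^+$. Since $E(y_t/C_t)=0$,
$$E\phi_{b/k}(y_t/C_t-1)=-1+\frac bkE(y_t/C_t-1)^+\le0 .$$
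This is the first claim.

Lemma 1(iii) with $r=\sigma_t/C_t$ then gives $e_{b/k}(\eta_t)E(\sigma_t/C_t)\le1$. By Cauchy–Schwarz, $(E\sqrt{\sigma_t})^2\le EC_t\,E(\sigma_t/C_t)$. Thus $EC_t\ge e_{b/k}(\eta_t)(E\sqrt{\sigma_t})^2$, and Lemma 1(ii) completes the proof. ∎

### A.4 QML estimation under rotation

*Proof of Theorem 2.* We first let $L\to\infty$, then locate the minimizers of the limiting criterion, and finally evaluate the capital. Let $g_t(\theta)$ be the filter (1) applied to $y_t$. Put
$$G^2=\bar v+\frac{\bar\alpha Ey_t^2}{1-\bar\beta},\qquad A(\theta)=E\Big\{\log g_t^2(\theta)+\frac{\sigma_t^2}{g_t^2(\theta)}\Big\},$$
so that $E\sup_\theta g_t^2(\theta)\le G^2$.

*Step 1.* Let $\iota$ be the account that is active on day $t$, and let $N$ be the number of earlier days in the current block. They are uniform on $\{1,\dots,k\}$ and $\{0,\dots,L-1\}$, and independent of the innovations. Define $\bar s_t^i(\theta)=g_t(\theta)$ if $i=\iota$, and $\bar s_t^i(\theta)=\sqrt v$ otherwise. No account has changed status in the last $N$ days, so
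$$E\sup_\theta\big|s_t^i(\theta)^2-\bar s_t^i(\theta)^2\big|\le\bar\alpha\,E\sum_{j>N}\bar\beta^{j-1}y_{t-j}^2\le\frac{\bar\alpha Ey_t^2}{L(1-\bar\beta)^2}. \tag{A.1}$$

The logarithm is Lipschitz on $[\underline v,\infty)$, and the squared residuals are dominated by $y_t^2/\underline v$. Hence $k$ times the population QML criterion of each account converges uniformly on $\Theta$ to the continuous function
$$\Lambda(\theta)=A(\theta)+(k-1)\log v .$$

From any sequence $L\to\infty$, extract a subsequence along which the $k$ chosen parameters converge. Their limits $\theta^i=(v^i,\alpha^i,\beta^i)$ minimize $\Lambda$. By (A.1) and dominated convergence, the $L^1$ distance between the residual of account $i$ and $\mathbf 1(\iota=i)\,y_t/g_t(\theta^i)$ tends to zero. By Lemma 1, its expectile tends to
$$\xi^i=e_{b/k}\big(y_t/g_t(\theta^i)\big)>0 .$$
It follows that $E|C_t-\bar C_t|\to0$, where
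$$\bar C_t=\xi^\iota g_t(\theta^\iota)+d^\iota,\qquad d^i=\sum_{j\ne i}\xi^j\sqrt{v^j}.$$
Both capitals are eventually bounded below by a positive constant, so also $E|y_t/C_t-y_t/\bar C_t|\to0$. The law of $(y_t,\bar C_t)$ does not depend on $L$. It is therefore enough to prove the two bounds for $\bar C_t$.

*Step 2.* Let $Q=y_{t-1}^2+y_{t-2}^2+y_{t-3}^2$. Assumption A2 gives $\sigma_t^2\le3\omega_0+Q+\sigma_{t-3}^2\le Q+4\sigma_{t-3}^2$. Thus
$$E\frac{\sigma_t^2}{Q}\le1+\frac{4E\sigma_t^2}{\underline\sigma^2}\,E\frac1{\eta_1^2+\eta_2^2+\eta_3^2}<\infty,$$
because the density is bounded and $\|z\|^{-2}$ is locally integrable in $\mathbb R^3$. Since $g_t^2(v,\alpha_*,\beta_*)\ge\alpha_*\beta_*^2Q$, we obtain
$$A(v,\alpha_*,\beta_*)\le A^*:=\log G^2+\frac{E(\sigma_t^2/Q)}{\alpha_*\beta_*^2}\qquad\text{for all }v\in(0,\bar v].$$

In the other direction, let $r(\theta)=\sigma_t/g_t(\theta)$. The inequality $\log z\le z/2$ gives
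$$A(\theta)\ge E\log\sigma_t^2+\tfrac12Er(\theta)^2 .$$
Put $M^2=2(A^*-E\log\sigma_t^2)$, which does not depend on $(\underline v,k,b)$.

Comparing $\Lambda(\theta^i)$ with $\Lambda(v^i,\alpha_*,\beta_*)$ shows that $A(\theta^i)\le A^*$. Comparing it with $\Lambda(\underline v,\alpha_*,\beta_*)$ shows that $(k-1)\log(v^i/\underline v)\le A^*-A(\theta^i)\le M^2/2$. Consequently,
$$Er(\theta^i)^2\le M^2\qquad\text{and}\qquad v^i\le e^{M^2/2}\,\underline v. \tag{A.2}$$

*Step 3.* Lemma 1(ii) and (A.2) yield $\xi^i\le bM/k$ and $d^i\le d:=bMe^{M^2/4}\sqrt{\underline v}$. Hence $E\bar C_t\le bMG/k+d$, which is the second bound.

For the first bound, Lemma 1(iii) and Jensen's inequality give
$$\xi^i\ge e_{b/k}(\eta_t)\,Er(\theta^i)\ge\underline\xi:=e_{b/k}(\eta_t)\,\underline\sigma/G .$$
Let $W=y_t/\{\xi^\iota g_t(\theta^\iota)\}$. We have $E\{\phi_{b/k}(W-1)\mid\iota\}=0$, so $e_{b/k}(W)=1$. Moreover,
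$$E\Big|W-\frac{y_t}{\bar C_t}\Big|\le E\frac{|y_t|\,d}{\underline\xi^2g_t^2(\theta^\iota)}\le\frac{d\,M^2}{\underline\xi^2\,\underline\sigma}.$$
Lemma 1(i) now gives $e_{b/k}(y_t/\bar C_t)\ge1-K'\sqrt{\underline v}$. ∎

### A.5 Subadditive estimators

*Proof of Theorem 3.* Fix one of the two models, $j\in\{0,1\}$ and $T>0$. Put $t=n-j$ and $\lambda=\xi_0(\alpha_0\beta_0^j)^{1/2}$, with $\beta_0^0=1$. Choose $M$ such that $\Pr(\sigma_t\le M)\ge1/2$.

Build a history $\mathbf x$ as follows. Draw the infinite past before day $t$ from the model, conditionally on $\sigma_t\le M$. Draw the entries on days $t,\dots,n$ independently and uniformly from $[-1,1]$. Let $S$ be independent and uniform on $[T,T+1]$, and let $\mathbf e$ be the unit vector for day $t$. The estimator $R_n$ reads days $1,\dots,n$ only.

On $\{\sigma_t\le M\}$, the model's conditional density of the entries on days $t,\dots,n$ is bounded below on compact sets. So the laws of $\mathbf x$ and $\mathbf x+S\mathbf e$ have densities with respect to the model that are bounded uniformly in $n$. By symmetry, $-\mathbf x$ has the same law as $\mathbf x$. Writing $c(\cdot)$ for the true forecast as a function of the history, we conclude that $R_n-c\xrightarrow{p}0$ at all three histories.

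We have $c(\pm\mathbf x)\le K$ for a constant $K$ that does not depend on $(n,T)$. The forecast is the Euclidean norm of a vector in which the entry of day $t$ appears once, multiplied by $\lambda$. The triangle inequality gives $|c(\mathbf x+S\mathbf e)-\lambda S|\le K$. Subadditivity gives
$$R_n(\mathbf x+S\mathbf e)-R_n(\mathbf x)\le R_n(S\mathbf e)\le R_n(\mathbf x+S\mathbf e)+R_n(-\mathbf x).$$
Therefore $\Pr\{|R_n(S\mathbf e)-\lambda S|\le2K+1\}\to1$.

The variable $R_n(S\mathbf e)$ does not involve the model. The same statement holds with the constants $(\tilde\lambda,\tilde K)$ of the other model, so the two events intersect for large $n$. Hence $|\lambda-\tilde\lambda|\,T\le2K+2\tilde K+2$. Letting $T\to\infty$ yields $\lambda=\tilde\lambda$. ∎

### A.6 Weighted and exact expectiles

*Proof of Theorem 4.* By subadditivity of $\phi_b$ and (5),
$$\sum_t\phi_b(y_t-\check C_t)\le\sum_i\sum_t\phi_b(x_t^i-\check\xi_n^i\tilde s_t^i)=0,$$
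which is (6). The same argument with expectations gives the first inequality in (7).

Let $w_t=1+b\mathbf 1(\eta_t>\xi_0)$. This variable is independent of $\mathcal F_{t-1}$, with $Ew_t=\Psi$ and $E(w_t\eta_t)=\Psi\xi_0$. Since $\phi_b(u)\ge w_tu$ for all $u$,
$$0\ge E\phi_b(y_t-C_t^w)\ge E\{w_t(y_t-C_t^w)\}=\Psi\,(Ec_t-EC_t^w).$$

If the two averages are equal, then $\phi_b(y_t-C_t^w)=w_t(y_t-C_t^w)$ almost surely. This identity fails whenever $\eta_t$ lies strictly between $\xi_0$ and the predictable value $C_t^w/\sigma_t$. With a positive density, these two values must therefore coincide almost surely. ∎

**Remark (Expected shortfall).** Both findings on average capital extend to expected shortfall at tail probability $p$. It is Lipschitz in $L^1$, and for a zero-mean $X$ it lies in $[0,EX^+/p]$. So the second bound in Theorem 2 holds with $1/p$ in place of $b$. With volatility weights, the average capital of an account is $\min_zE\{zs_t^i+(x_t^i-zs_t^i)^+/p\}$. This is at least $E\{x_t^i\mathbf 1(\eta_t>q)\}/p$, where $\Pr(\eta_t>q)=p$. These lower bounds add up to the average conditional expected shortfall of $y_t$.

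*Proof of Theorem 5.* Let $c_t^i$ be the exact conditional expectile of account $i$. Iterated expectations give $E\phi_b(x_t^i-c_t^i)=0$, so $E\phi_b(y_t-C_t^*)\le0$. Hence $E\phi_b(y_t-C_t^\circ)\le(1+b)E(C_t^*-C_t^\circ)^+$, which proves necessity. For sufficiency, we discretize the schedule, construct a split and compute its capital.

*Step 1.* Fix $h>0$ and let $N_t=\min\{N,\lfloor C_t^\circ/h\rfloor+2\}$. As $N\to\infty$, $hN_t$ converges in $L^1$ to a variable that exceeds $C_t^\circ+h$. Choose $N$ so large that $E\phi_b(y_t-hN_t)\le0$. The root $a$ of $E\phi_b(y_t-aN_t)=0$ then satisfies $a\le h$, so $aN_t\le C_t^\circ+2h$. It suffices to make $E|C_t^*-aN_t|$ arbitrarily small.

*Step 2.* Create $m\ge3$ groups of $N$ accounts. The groups trade in turn, one per day, in a cycle with a uniform starting point. On day $t-1$, draw an independent uniform permutation $\pi_t$ of $\{1,\dots,N\}$ and an independent symmetric sign $\zeta_{t-1}$. Put $\chi_t^j=\mathbf 1\{\pi_t(j)\le N_t\}$.

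Account $j$ of the group that trades on day $t$ records the signal $\delta\zeta_{t-1}(1+\chi_t^j)$ on day $t-1$ and the loss $\chi_t^jy_t/N_t$ on day $t$. It records zero on the other days of the cycle. One further account records minus the sum of the signals. Since $\sum_j\chi_t^j=N_t$, this is a fair split.

*Step 3.* A trading entry has absolute value $\delta$ or $2\delta$ with probability zero. Each trading account can therefore read the starting point of the cycle from its history, and we condition on it.

On a trading day $t$, the history of account $j$ is generated by $\zeta_{t-1}$, by $\chi_t^j$ and by the $\sigma$-field $\mathcal H$ of its entries up to day $t-m$. The sign is independent of the other variables involved. The conditional expectile is thus $\chi_t^ja^j$, where $a^j$ is the root in $z$ of
$$E\{\chi_t^j\,\phi_b(y_t/N_t-z)\mid\mathcal H\}=\frac1N\,E\{\phi_b(y_t-zN_t)\mid\mathcal H\}.$$
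The equality uses homogeneity and the fact that $\chi_t^j$ has mean $N_t/N$ given $\mathcal H$ and the innovations.

The last conditional expectation has slope at most $-1$ in $z$. Hence
$$E|a^j-a|\le E\big|E\{\phi_b(y_t-aN_t)\mid\mathcal H\}\big|\le\varepsilon_m:=E\big|E\{\phi_b(y_t-aN_t)\mid\eta_s,\ s\le t-m\}\big|.$$
Backward martingale convergence and Kolmogorov's zero–one law give $\varepsilon_m\to0$.

On any day, the $N$ accounts that receive signals and the further account have capital of at most $4N\delta$ in total absolute value. Idle accounts have none. So $E|C_t^*-aN_t|\le N\varepsilon_m+4N\delta$. Let $m\to\infty$ and $\delta\to0$. ∎

### A.7 Asymptotic distribution of the weighted estimator

*Proof of Theorem 6.* Under Assumptions A1 to A4, Theorem 2.2 of Francq and Zakoïan (2004) and its proof show that $I_0$ is finite and nonsingular, and that
$$\sqrt n(\hat\theta_n-\theta_0)=n^{-1/2}\sum_{t\le n}\ell_t+o_p(1).$$
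Our treatment of the kink and of the forecast state follows FHM.

*Step 1.* Write $\gamma=(\theta,\xi)$, $c_t(\gamma)=\xi s_t(\theta)$ and $T_n(\gamma)=n^{-1/2}\sum_t\phi_b\{y_t-\xi\tilde s_t(\theta)\}$. Replacing $\tilde s_t$ by $s_t$ changes $T_n$ by $O(n^{-1/2})$ almost surely, uniformly near $\gamma_0$. Let $G_t$ be the supremum of $\|\partial_\gamma c_t\|$ over a small neighborhood of $\gamma_0$. It is integrable because $Ey_t^2<\infty$ and $s_t^2\ge\underline v$.

With $u_t=y_t-c_t$ and $w_t$ as in the proof of Theorem 4,
$$|\phi_b(u_t-h)-\phi_b(u_t)+w_th|\le b|h|\,\mathbf 1(|u_t|\le|h|).$$
Take $h=c_t(\gamma)-c_t$, with $\|\gamma-\gamma_0\|\le M/\sqrt n$. The supremum of the resulting remainder in $T_n$ has expectation at most
$$bM\,E\{G_t\mathbf 1(|u_t|\le MG_t/\sqrt n)\}.$$
This tends to zero because $\Pr(u_t=0)=0$.

Linearizing $c_t(\gamma)$ adds a remainder whose supremum has expectation at most $(1+b)M\,E\sup\|\partial_\gamma c_t(\gamma)-\partial_\gamma c_t(\gamma_0)\|$. This also tends to zero, by dominated convergence. Finally, $n^{-1}\sum_tw_t\partial_\gamma c_t(\gamma_0)\to\Psi E\partial_\gamma c_t(\gamma_0)$ by the ergodic theorem. Thus, uniformly on the ball,
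$$\frac{T_n(\gamma)}{\Psi E\sigma_t}=\frac1{\sqrt n}\sum_{t\le n}\frac{\mu_t\psi_t}{\Psi}-\sqrt n\,\{\xi-\xi_0+\xi_0J_\mu'(\theta-\theta_0)\}+o_p(1). \tag{A.3}$$

*Step 2.* The $Z_t$ are stationary, ergodic and square-integrable martingale differences, so $n^{-1/2}\sum_tZ_t\xrightarrow{d}\mathcal N(0,\Sigma)$. In particular $T_n(\hat\theta_n,\xi_0)=O_p(1)$. The slope of $T_n$ in $\xi$ is at most $-\sqrt{n\underline v}$, and therefore $\check\xi_n-\xi_0=O_p(n^{-1/2})$.

We may now evaluate (A.3) at $(\hat\theta_n,\check\xi_n)$, where its left side vanishes. By stationarity and continuous differentiability of $s_{n+1}(\cdot)$,
$$\sqrt n(\check c_{n+1}-c_{n+1})=\sigma_{n+1}\sqrt n\,\{\check\xi_n-\xi_0+\xi_0D_{n+1}'(\hat\theta_n-\theta_0)\}+o_p(1).$$
Combining the two gives the expansion in (a).

The stationary vector $a_{n+1}$ can be approximated in probability by a function of the last $m$ innovations. That function is independent of $Z_1,\dots,Z_{n-m}$, and the last $m$ summands are negligible. So $a_{n+1}$ and $n^{-1/2}\sum_tZ_t$ converge jointly to independent limits.

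The matrix $\Sigma$ is nonsingular. Indeed, $\mu_t>0$, $I_0$ is nonsingular, and $\psi_t$ and $\eta_t^2-1$ are linearly independent when $\eta_t$ has a density. Since $a_{n+1}\ne0$, the continuous mapping theorem proves (a).

*Step 3.* Evaluate (A.3) at $\gamma_n^*=(\theta_n^*,\xi_n^*)$. Each of the two terms on the right converges in law to a variable with mean zero. Every subsequential limit of $T_n(\gamma_n^*)$ therefore has mean zero. By (6), that limit is nonpositive, so it is zero. Hence $T_n(\gamma_n^*)=o_p(1)$, and the bound on the slope of $T_n$ gives (b). ∎
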